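# The Noise Floor of Variational Hybrid Optimization on the Dephased Ising Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational quantum algorithm can adapt its parameters to noise, but it is seldom known how much accuracy this can recover. We answer this question to leading order for the quantum approximate optimization algorithm on the antiferromagnetic ring, with one angle per layer and local dephasing of strength $\eta$ after every layer. For $\eta\to0$ and even rings of at least $\eta^{-1/2-c}$ qubits, with $c>0$ fixed, the least expected fraction of unsatisfied bonds over all depths and angles is
$$\Big(\frac2\pi+o(1)\Big)\sqrt{\eta\ln(1/\eta)} .$$
We also find how this floor is approached as the depth grows. The logarithm is a cost of spatially uniform control: with one angle per gate, the same noise allows a fraction $O(\sqrt\eta)$.

## I. Introduction

Present quantum processors run without error correction, and hybrid variational algorithms try to compensate by training the circuit on the noisy device. Gentini, Cuccoli, Pirandola, Verrucchi and Banchi [1] bounded the error of such training by two terms. One vanishes as the number of iterations grows. The other, called $\mathrm{Err}$, is the gap between the best noisy and the best noiseless cost. They bounded it by adding up the errors of the layers, and evaluated it numerically for the quantum approximate optimization algorithm (QAOA) [2] on a dephased ring of six qubits.

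Without noise, this example is solved. It reduces to independent pseudospins [3], and $P$ alternating layers on a long ring leave at least a fraction $1/(P+2)$ of the bonds unsatisfied [4]. That this value is attained was conjectured in [2] and recently proved by Kol et al. [5] and by Marwaha [6].

Less is known with noise. Entropy and purity arguments limit depolarized circuits [7,8], but they use the contraction of every state towards a useless one. Dephasing leaves the solutions of the problem untouched, and the damage it does depends on the angles. Noisy QAOA has recently been compared with other preparation methods [9], and the dependence of its resilience on the parameters has been studied [10]. Closest to our question is the work on anti-Kibble–Zurek scaling in the Ising chain [11,12], which balances diabatic against noise-induced defects. It treats particular families of schedules, with a noisy uniform field that keeps the pseudospins independent.

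Here we optimize over all schedules, of any depth, under the local noise of [1], which couples the pseudospins. We prove a lower bound and construct angles that match it, including the constant. To our knowledge, even the order of this optimum had not been determined.

Section II sets up the model. Section III states the result and derives the lower bound from two estimates. Section IV describes the matching schedule and two contrasting examples, and Sec. V discusses the scope of the result. The technical proofs are in the appendices.

## II. Variational optimization on the ring

Take an even number $N$ of qubits on a ring, with $H_\gamma=\sum_l Z_lZ_{l+1}$ and $H_\beta=-\sum_lX_l$. Starting from $|+\rangle^{\otimes N}$, QAOA applies an even number $P$ of layers, alternately $e^{-i\gamma_jH_\gamma}$ and $e^{-i\beta_jH_\beta}$. After each layer, every qubit undergoes
$$\rho\mapsto(1-\eta)\rho+\eta Z_l\rho Z_l . \tag{1}$$
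This is the channel of Sec. IV of [1], where it is called depolarising. The cost is $C_{\rm noisy}=\mathrm{Tr}[\rho H_\gamma]$, and
$$\varepsilon=\frac{C_{\rm noisy}+N}{2N}$$
is the expected fraction of unsatisfied bonds. Let $\varepsilon^*(N,P,\eta)$ be its minimum over the angles. Appending layers with zero angles does not change the cost, so $\varepsilon^*$ is nonincreasing in $P$.

We describe the state by a pseudospin field $v(k)=(w(k),z(k))\in\mathbb R^2\times\mathbb R$, with $k\in\mathbb R/2\pi\mathbb Z$. Write $\langle\cdot\rangle$ for the average over $k$ and $\hat v_x$ for the Fourier coefficients, and put
$$p=\frac{1+z}2,\qquad q=1-|v|^2,\qquad \|v\|^2=\langle|v|^2\rangle,\qquad [v]^2=\sum_{x\in\mathbb Z}|x|\,|\hat v_x|^2 .$$

For a horizontal unit vector $\Omega$, let $R_\Omega(k)$ be the rotation by $k$ about $e_z\times\Omega$. Rotations about the coordinate axes are denoted $R_y$ and $R_z$. Let $K_r$ multiply $\hat v_x$ by $e^{-r|x|}$. Equivalently, $K_r$ averages over a Cauchy-distributed shift of $k$ with scale $r$. A *sequence* is an evolution
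$$v_0=e_z,\qquad v_s^-=R_{\Omega_s}(k)\,v_{s-1},\qquad v_s=K_{r_s}v_s^- . \tag{2}$$
The field $v_s$ is a trigonometric polynomial of degree at most $s$, with $|v_s|\le1$, $w_s$ odd and $z_s$ even. We write $v_s^0$ for the same sequence with all rates $r_s$ set to zero.

Appendix A shows that QAOA circuits correspond to sequences of $T=P+1$ steps with arbitrary directions $\Omega_s$. With $r=-2\ln(1-2\eta)$, the rates are $r_1=r/2$, $r_s=r$ for odd $s\ge3$, and $r_s=0$ for even $s$. For $N\geq 8$,
$$\varepsilon=\langle p_T\rangle\qquad\text{if }T\le N/4, \tag{3}$$
and at any depth
$$4\varepsilon\ge\langle q_t\rangle-(1-2\eta)^{Nt}\qquad\text{for odd }t\le\min(T,N/4). \tag{4}$$

Without noise, (2) describes balls of radius $1/k$ that all roll along the planar path with steps $\Omega_s$, a picture familiar from [13]. The aim is to turn every ball over, although the one at $k=0$ cannot turn.

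## III. Hybrid optimization with dephasing

Set $\Lambda=\ln(1/\eta)$ and $\varepsilon_0=\sqrt{\eta\Lambda}$.

**Theorem.** *Fix $c>0$. Let $\eta\to0$, with $N\ge\eta^{-1/2-c}$ even and $P\varepsilon_0\to\tau\in(0,\infty]$. Then*
$$\frac{\varepsilon^*(N,P,\eta)}{\varepsilon_0}\longrightarrow
\begin{cases}1/\tau+\tau/\pi^2,&\tau\le\pi,\\[2pt] 2/\pi,&\tau\ge\pi .\end{cases} \tag{5}$$
*In particular, $\inf_P\varepsilon^*=(2/\pi+o(1))\sqrt{\eta\ln(1/\eta)}$.*

For $P\ge N$ the noiseless circuit reaches the ground state [6]. For these depths, and rings as in the theorem, the error term of [1] is therefore
$$\mathrm{Err}=\Big(\frac4\pi+o(1)\Big)N\sqrt{\eta\ln(1/\eta)} .$$
The layerwise bound of [1] reads $\mathrm{Err}\le2PN[1-(1-\eta)^N]$, which exceeds the trivial value $2N$ in this regime.

The lower bound rests on a competition. Turning over the slow modes requires a long path. Each unit of its length exposes all the faster modes to noise, and every octave of momenta contributes equally. Since the depth is unrestricted, the path may wander on small scales, so its length must be measured coarsely.

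Fix $0<\delta<\min(c,1/100)$. Implied constants may depend on $\delta$ and $\tau$, except in $O(\delta)$. We may assume $\varepsilon=O(\varepsilon_0)$. If necessary, pad the circuit with zero angles beyond depth $\eta^{-1/2-\delta}$. The added steps come in pairs $\Omega,-\Omega$.

**Choice of a time.** At an odd step $s\ge3$, the squared norm drops by
$$\|v_s^-\|^2-\|v_s\|^2=\sum_x(e^{2r|x|}-1)|\hat v_{s,x}|^2\ge8\eta[v_s]^2 .$$
By (4), the drops up to time $\eta^{-1/2-\delta}$ total $O(\varepsilon_0)$. The sum of $1/s$ over odd $s\in[\eta^{-1/2-\delta/2},\eta^{-1/2-\delta}]$ is of order $\Lambda$. Hence some odd $t$ in this interval has $[v_t]^2=O(\varepsilon_0/(\eta t\Lambda))$. With $m=\lfloor1/(\eta t\sqrt\Lambda)\rfloor$, we get
$$\eta^{-1/2+2\delta}\le m\le\eta^{-1/2+\delta/2},\qquad \eta tm=o(1),\qquad [v_t]^2=o(m\varepsilon_0)=o(1). \tag{6}$$

**Choice of an orientation.** We may assume $\langle z_t\rangle\le0$. Otherwise put $C_s=R_{\Omega_s}(\pi)\cdots R_{\Omega_1}(\pi)$ and replace $v_s(k)$ by $C_s^{-1}v_s(k+\pi)$. This is a sequence with directions $C_{s-1}^{-1}\Omega_s$. It has the same norms and the opposite value of $\langle z_t\rangle$, and its padded steps still cancel in pairs.

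**Coarse length.** Split the first $t$ steps into consecutive blocks of $b=\lfloor\eta^{-1/2+14\delta}\rfloor$ steps, the last possibly shorter. Define
$$n=\sum_{\text{blocks }B}\Big|\sum_{s\in B}\Omega_s\Big|\le P+O(t/b),$$
where $P$ is the depth before padding.

Let $F_m(k)=\sum_{|x|<m}(1-|x|/m)e^{ikx}$ be the Fejér kernel, and use $\chi=F_m/m\in[0,1]$ as a window on the slow modes. Appendices B and C prove, respectively,
$$\langle\chi q_t\rangle\ge\frac{4-o(1)}{n+m+1}-o(\varepsilon_0), \tag{7}$$
$$\langle(1-\chi)q_t\rangle\ge(1-O(\delta))\frac4{\pi^2}\,\eta\Lambda\, n-o(\varepsilon_0). \tag{8}$$
Put $y=(n+m+1)\varepsilon_0$, so that $y\le P\varepsilon_0+o(1)$. Adding (7) and (8) and using (4) gives
$$\frac{\varepsilon}{\varepsilon_0}\ge(1-O(\delta))\Big(\frac1y+\frac y{\pi^2}\Big)-o(1).$$
Minimizing over the allowed $y$ and letting $\delta\to0$ proves the lower bound in (5).

## IV. Explicit examples

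**An asymptotically optimal schedule.** The building block has three parts: a short adiabatic ramp to a critical point of the two-layer evolution, a long stay there, and the ramp reversed. The critical point is chosen so that the path is almost straight while the modes near $k=\pi$ remain gapped. A fixed number of these blocks and their inverses are then joined by quantum signal processing.

Appendix D shows that, for each $\delta>0$, this gives $T$-step sequences with
$$\varepsilon\le\frac{1+\delta}T+\Big(\frac1{\pi^2}+\delta\Big)\eta\Lambda T \tag{9}$$
when $T$ is of order $1/\varepsilon_0$ and $\eta$ is small. The available values of $T$ have bounded gaps. Taking $T\le P+1$ with $T\varepsilon_0\to\min(\tau,\pi)$ completes the proof of the theorem.

**One angle per gate.** Keep the noise (1), but allow each gate of a layer its own angle. As in the noiseless construction of [14], cut the ring into segments of at most $L$ qubits and order each one separately.

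In round $l$, apply $e^{-i\pi Z_lZ_{l+1}/4}$ and then $e^{\pm i\pi X_{l+1}/4}$ within every segment. Choose the sign so that $X_{l+1}$ is mapped to $-Z_lZ_{l+1}$. Earlier gates commute with the first operator and later gates with the second. Bond $l$ therefore ends with correlation $-(1-2\eta)^{2l-1}$. Bonds between segments have correlation zero, by spin-flip symmetry. Thus
$$\varepsilon\le\frac1{2L}+\eta L+\frac1N .$$
For $N$ as in the theorem and $L\approx(2\eta)^{-1/2}$, this is $(1+o(1))\sqrt{2\eta}$.

Without noise, individual angles gain only a constant factor on long rings at a given depth [14]. With dephasing and unrestricted depth, the theorem shows that they gain an unbounded factor.

**Fluctuating parameters.** Reference [1] also considers Gaussian errors in the angles. Replace (1) by an independent error of variance $\eta$ in each of the $P$ angles. By Appendix A, each averaged pseudospin rotation then differs from the ideal one by at most $1-e^{-8\eta}$. On a long ring, the noiseless optimum [5,6] gives $\varepsilon\le1/(P+2)+4\eta P$, which is $O(\sqrt\eta)$ for suitable $P$. The two noise models, which behaved alike in the small simulations of [1], thus have floors of different orders.

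## V. Discussion

Equation (5) bounds the cost at every parameter value, so no gradient estimator or number of iterations can improve on it. To leading order, the floor is first reached at depth $\pi/\sqrt{\eta\ln(1/\eta)}$, and further layers bring no gain.

The constant has a simple origin. At criticality the pseudospin field jumps between antipodal points at $k=0$. String correlations then decay inversely with their length, and $[v]^2\approx(2/\pi^2)\ln T$. Dephasing damps a string in proportion to its length, which produces the logarithm. Inequality (8) says that, to leading order, no uniform schedule competing for the optimum pays less per unit of coarse length than the critical state does.

The result concerns the expected cost on the ring under the channel (1), without postprocessing of the samples. It is asymptotic, and we give no rate of convergence in (5). We have also not shown that $\sqrt\eta$ is the optimal order when each gate has its own angle.

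## Appendix A: Pseudospin equations

We use Onsager's string operators [15]. For $j\ge1$, let $S_j^{UV}=\sum_lU_lX_{l+1}\cdots X_{l+j-1}V_{l+j}$, and put
$$A_j=S_j^{ZZ},\quad A_{-j}=S^{YY}_j,\quad A_0=H_\beta,\quad B_{\pm j}=\pm\tfrac12(S_j^{ZY}+S_j^{YZ}),\quad B_0=0 .$$
Then $A_1=H_\gamma$. For $h=0,1$ and strings that do not wrap around the ring, direct commutation gives
$$[A_h,A_j]=4iB_{j-h},\qquad[A_h,B_j]=2i(A_{h-j}-A_{h+j}).$$
Let $\mathsf a_j,\mathsf b_j$ be the expectations per site. Under $e^{-i\theta A_h}$ they obey $\dot{\mathsf a}_j=-4\mathsf b_{j-h}$ and $\dot{\mathsf b}_j=2(\mathsf a_{h+j}-\mathsf a_{h-j})$. With $\zeta=-e^{-ik}$, define
$$v^z+iv^x=\sum_j\mathsf a_{1+j}\zeta^j,\qquad iv^y=\sum_j\mathsf b_j\zeta^j .$$
The initial state is $R_y(k)e_z$. A $\gamma$ layer acts as $R_z(4\gamma)$, and a $\beta$ layer as $R_y(k)R_z(-4\beta)R_y(-k)$. This is the representation of [3].

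The strings in $A_{1+j}$ and $B_j$ contain exactly $|j|$ factors $X$ or $Y$. A layer of noise therefore acts as $K_{r/2}$, which commutes with $R_z$. Append a noisy $\gamma$ layer of angle zero, use $R_y(-k)=R_z(\pi)R_y(k)R_z(\pi)$, and move all $z$ rotations to the left. The result is (2), and all directions can be obtained up to an irrelevant common rotation. For odd $s$, $v_s$ describes the state after $s$ noisy layers, up to a $z$ rotation. Since $\langle z\rangle=\mathsf a_1$, Eq. (3) follows.

For (4), consider all the individual Pauli strings above with $1\le j\le N-1$, together with $X_l$ and $X_l\Pi$, where $\Pi=\prod_lX_l$. On the finite ring, their span is invariant under the gates, which act orthogonally, and under the noise, which contracts it. So the sum of their squared expectations per site never increases. At the end it is at least $(1-2\varepsilon)^2\ge1-4\varepsilon$.

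Initially only $X_l$ and $X_l\Pi$ contribute. After $t\le N/4$ layers, only strings with $j\le t+1$ (including $X_l$) and their products with $\Pi$ contribute, and these two groups have not mixed. By translation and reflection symmetry, the first group contributes $\|v_t\|^2$. Strings in the second contain at least $N/2$ factors $X$, so they contribute at most $(1-2\eta)^{Nt}$. This proves (4).

## Appendix B: Bound on the slow modes

We first show that the light-cone bound of [4] holds within the window $\chi$, in the presence of noise.

**Lemma 1.** *Every $n$-step sequence with nonnegative rates of total $\bar r$ satisfies*
$$\langle\chi p_n\rangle\ge\frac{1-C\bar rm}{n+m+1},$$
*where $C$ is an absolute constant.*

*Proof.* Let $L\in\{n+m,n+m+1\}$ be even. Expand each rotation in the frequencies $0,\pm1$. Then $\langle\chi p_n\rangle$ is a sum over walks $x_0=0,x_1,\dots,x_n$ with $|x_n|<m$, damped by $\prod_se^{-r_s|x_s|}$. Such walks never reach $|x|=L/2$, either on $\mathbb Z$ or on $\mathbb Z_L$ with the cyclic distance.

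We may therefore restrict $k$ to the $L$ multiples of $2\pi/L$, and replace $K_{r_s}$ by $e^{r_s\mathcal L}$, where $\mathcal L$ has symbol $-|x|$ on $\mathbb Z_L$. This operator generates a symmetric Markov chain with jump rates
$$\nu_k=\frac{\sin^2(Lk/4)}{L\sin^2(k/2)}\quad(k\ne0),\qquad\sum_{|k|>1/m}\nu_k=O(m).$$

Run the noise in continuous time $\rho\in[0,\bar r]$, and let $\psi=e^{(\bar r-\rho)\mathcal L}\chi\ge0$. Its Fourier coefficients are nonnegative and supported on $|x|<m$. Hence
$$1-\bar rm\le\psi(0)\le1,\qquad\psi(k)\le\psi(0),\qquad\psi(k)\ge\psi(0)/2\ \text{ for }|k|\le1/m .$$
Define $\mu(0)=p(0)$, $\mu(k)=(1-|v(k)|)/2$ for $k\ne0$, and $S=\sum_k\psi(k)\mu(k)$. Initially $S=\psi(0)$, and rotations leave $S$ unchanged.

Write $v(k)=|v(k)|u(k)$ with $|u(k)|=1$, and set $\omega_k=(1+u^z(k))/2\in[0,1]$. Parity gives $v(0)=z(0)e_z$. During the noise, $\frac{d}{d\rho}|v|=u\cdot\mathcal Lv$ at almost every time. Using $u(k)\cdot v(k')\le|v(k')|$ for $k'\neq0$, we obtain
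$$\dot\mu(0)=\mathcal L\mu(0)+\sum_{k\ne0}\nu_k\omega_k|v(k)|,\qquad
\dot\mu(k)\ge\mathcal L\mu(k)-\nu_k\omega_kz(0).$$
Since $\dot\psi=-\mathcal L\psi$,
$$\dot S\ge\sum_{k\ne0}\nu_k\omega_k\big(\psi(0)|v(k)|-\psi(k)z(0)\big). \tag{B1}$$

Suppose $S<\psi(0)$. Then $|v(k)|\ge z(0)$ for all $0<|k|\le1/m$. Otherwise the modes $0,k,-k$ alone would contribute at least
$$\psi(0)\frac{1+z(0)}2+\psi(0)\frac{1-z(0)}2=\psi(0).$$
The terms of (B1) with $|k|\le 1/m$ are thus nonnegative, and $\dot S\ge-O(m)$. This holds in particular whenever $S<1-\bar rm$, so $S\ge1-C\bar rm$ throughout. At the end, $L\langle\chi p_n\rangle\ge S$ because $p\ge\mu$. ∎

**Passing to the coarse length.** We can write
$$\langle F_mv_t\rangle=\mathbb E\,R_{\Omega_t}(k_t)\cdots R_{\Omega_1}(k_1)e_z,$$
where $k$ has density $F_m/2\pi$, and $k_s$ is $k$ plus the independent Cauchy shifts of steps $s,\dots,t$. We make two replacements.

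First, replace each $k_s$ by its value $k_B$ at the last step of its block. Their expected distance on the circle is $O(\eta b\Lambda)$, so the total error is $O(t\eta b\Lambda)=O(\eta^{3\delta})$.

Second, replace block $B$ by $\lfloor|\sum_B\Omega_s|\rfloor$ steps in the direction of $\sum_B\Omega_s$. Taylor expansion bounds the error of one block by $O(b^2k_B^2+|k_B|)$. Put $k_*=\eta^{1/2-5\delta}$. By the tail of $F_m$ and Lévy's maximal inequality, all $|k_B|\le k_*$ except with probability $O((1/m+\eta t)/k_*)=O(\eta^{3\delta})$. When this holds, the total error is $O(tbk_*^2+tk_*/b)=O(\eta^{3\delta})$.

What remains is a sequence with at most $n$ steps and total rate $O(\eta t)$. Lemma 1 and (6) give
$$\bar p:=\langle F_mp_t\rangle\ge\frac{(1-o(1))\,m}{n+m+1}-o(m\varepsilon_0). \tag{B2}$$

**Passing from $p$ to $q$.** The bound $F_j(k)\le\min\{j,1/(j\sin^2(k/2))\}$ implies $F_j(k)F_j(k')\le4/\sin^2((k-k')/2)$. By Parseval's identity, the average of $|v(k)-v(k')|^2/\sin^2((k-k')/2)$ over both variables is $4[v]^2$. So the variance of $v_t$ under $F_j$ is at most $8[v_t]^2$. Its mean is $\bar z_je_z$, with $\bar z_j=\langle F_jz_t\rangle$. Therefore
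$$1-\bar z_j^2\le\langle F_jq_t\rangle+8[v_t]^2 . \tag{B3}$$

For $j\le m$, the right side is $O(m\varepsilon_0)=o(1)$, so each $\bar z_j$ is close to $\pm1$. Cauchy–Schwarz gives $|\bar z_{j+1}-\bar z_j|\le[v_t]=o(1)$, and $\bar z_1\le0$ by our choice of orientation. Hence $\bar z_m=-1+o(1)$, and $1-\bar z_m^2=(4-o(1))\bar p$. Inserting (B2) in (B3) with $j=m$ and dividing by $m$ proves (7).

## Appendix C: Bound on the intermediate modes

For $0<k<k'$, define
$$J[v]=\frac{(k+k')^2}4\left(\frac{|v(k)-v(k')|^2}{(k-k')^2}+\frac{|v(k)-v(-k')|^2}{(k+k')^2}\right).$$
The next lemma says that each pair of modes records the coarse length of the path.

**Lemma 2.** *For $0<k\le(1-\delta)k'$ and $k'\le1$,*
$$\sum_{3\le s\le t,\ s\text{ odd}}J[v^0_s]\ge\frac n2-O\Big(\frac t{bk'}+tk'\Big).$$

*Proof.* Write $v=(w,z)$ and $v'=(w',z')$ for the noiseless unit vectors at $k$ and $k'$. A step changes $v$ by $k(z\Omega,-\Omega\cdot w)+O(k^2)$. Consider the planar vector
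$$\Phi=\frac{k'zw'-kz'w}{k'^2-k^2}=O(1/k').$$
Its increment over a step satisfies
$$\Omega-\Delta\Phi=(1-zz')\,\Omega+c_1(w\wedge w')\,\Omega^\perp+O(k'),\qquad c_1=\frac{kk'}{k'^2-k^2}. \tag{C1}$$
Here we used $w'(\Omega\cdot w)-w(\Omega\cdot w')=(w\wedge w')\Omega^\perp$, where $\Omega^\perp=e_z\times\Omega$.

Put $D=1-zz'\ge0$ and $E=1-v\cdot v'\ge0$. By parity,
$$J=D+c_2E,\qquad c_2=\frac{2kk'}{(k-k')^2}\ge c_1^2 .$$
Since $|w||w'|\le D$ and $w\cdot w'=D-E$, we have $(w\wedge w')^2\le2DE$. The first two terms on the right of (C1) are orthogonal, so their sum has squared length at most $D^2+2c_1^2DE\le J^2$.

Summing (C1) over a block now gives
$$\Big|\sum_{s\in B}\Omega_s\Big|\le\sum_{s\in B}J[v^0_{s-1}]+O(1/k'+bk').$$
Sum this over the blocks. As $J$ is bounded and changes by $O(k')$ per step, the odd steps carry half of the total, up to $O(1+tk')$. ∎

We next relate $J$ to the loss of norm. Rotations preserve $q$. A noise step maps $q$ to $K_{r_s}q+g_s$, where $g_s=K_{r_s}|v_s^-|^2-|K_{r_s}v_s^-|^2\ge0$. Let $\chi_s$ be $\chi$ smoothed by the noise of steps $s+1,\dots,t$. Then
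$$\langle(1-\chi)q_t\rangle=\sum_{s\le t}\langle(1-\chi_s)g_s\rangle . \tag{C2}$$
For odd $s\ge3$,
$$g_s(k)=\frac12\iint\mathsf K(k-a)\,\mathsf K(k-a')\,|v_s^-(a)-v_s^-(a')|^2\,\frac{da\,da'}{4\pi^2},$$
where $\mathsf K(a)=\sum_xe^{-r|x|+ixa}$. This Poisson kernel equals $(8+o(1))\eta/a^2$ for $\eta\ll|a|\ll1$.

Put $k_0=\eta^{1/2-16\delta}$ and
$$\mathcal R=\{(k,k'):k_0\le k\le(1-\delta)k',\ k'\le\eta^{2\delta}\}.$$
For $|k|\ge k_0/2$, we have $\chi_s(k)=O((mk_0)^{-2}+\eta t/k_0)=o(1)$.

In $\langle(1-\chi_s)g_s\rangle$, keep only the pairs $(a,a')$ in the eight images of $\mathcal R$ under sign changes and exchange. Keep only the $k$ within $\eta^{3/4}$ of $a$ or $a'$. On each of these two neighbourhoods, one kernel has mass $1-o(1)$ and the other equals $(8+o(1))\eta/(a-a')^2$. Thus
$$\langle(1-\chi_s)g_s\rangle\ge(1-o(1))\frac{32\eta}{\pi^2}\iint_{\mathcal R}\frac{J[v_s^-]}{(k+k')^2}\,dk\,dk' . \tag{C3}$$

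It remains to replace $v_s^-$ by $v_s^0$. Since the degree is at most $t$,
$$\|v_s^--v_s\|^2\le4\eta t\,(\|v_s^-\|^2-\|v_s\|^2).$$
Telescoping and Cauchy–Schwarz give $\|v_s^--v_s^0\|=O(t\sqrt{\eta\varepsilon_0})=O(\eta^{1/4-2\delta})$. On $\mathcal R$, $J$ is Lipschitz in $v(k)$ and $v(k')$. The replacement therefore changes the integral in (C3) by
$$O\Big(\int_{k_0}^{\pi}|v_s^--v_s^0|\,\frac{dk}k\Big)=O(\eta^{1/4-2\delta}k_0^{-1/2})=O(\eta^{6\delta}).$$

On $\mathcal R$, the error in Lemma 2 is $O(\eta^{-1/2+\delta})$. Also
$$\iint_{\mathcal R}\frac{dk\,dk'}{(k+k')^2}=\frac{1-\delta}{2-\delta}\Big(\frac12-18\delta\Big)\Lambda+O(1).$$
Summing (C3) in (C2) now gives the main term of (8). The additive error is $O(\eta^{1/2+\delta}\Lambda+\eta^{1+6\delta}t)=o(\varepsilon_0)$.

## Appendix D: Optimal schedules

By Appendix A, any product of an odd number of factors $R_y(\pm k)$ and any $k$-independent $z$ rotations is realized by QAOA. We fix, in this order, a small $\alpha>0$, a large real $M$ and a large odd $d$. Then we let an integer $\ell\to\infty$. Constants may depend on $\alpha,M,d$ unless called absolute.

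### 1. The ramp

For $\sigma\in[0,1]$, put $a=\alpha+\sigma(\pi/2-\alpha)$, $a'=-\alpha(1-\sigma)$, and
$$W_\sigma=R_z(a)R_y(k)R_z(2a')R_y(k)R_z(a).$$
The unit quaternion $(h_0,h)$ of this rotation has vector part
$$h=(0,\ \cos a'\sin k,\ \sin a\cos a'\cos k+\cos a\sin a').$$
For $|k|\le\pi$, it vanishes only at $k=\sigma=0$, where $h\approx(0,k\cos\alpha,\pi\sigma/2)$. Hence $|h|$ is comparable to $g=|k|+\sigma$. The axis $u_\sigma=h/|h|$ satisfies $|\partial_\sigma^iu_\sigma|=O(g^{-i})$ for $i=1,2$. Its endpoints are
$$u_1=R_z(\pi/2)R_y(k)e_z,\qquad u_0\propto\mathrm{sgn}(k)\,\big(0,\ \cos\tfrac k2,\ -\sin\alpha\sin\tfrac k2\big).$$

Set $\sigma(j)=(1+j\ell^{-2/3})^{-3}$ and
$$V=W_{\sigma(\ell-1)}\cdots W_{\sigma(0)}\,R_z(\pi/2)R_y(k).$$
We estimate its adiabatic error by the usual summation by parts [16,17]. Dots denote derivatives in $j$. The vector
$$\mathsf c=-\frac12\dot u-\frac{h_0}{2|h|}\,u\times\dot u$$
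solves $(W-1)\mathsf c=\dot u$. Thus $W_{\sigma(j)}$ maps $(u+\mathsf c)(j)$ to $(u+\mathsf c)(j+1)$ with error at most $\int_j^{j+1}(|\ddot u|+|\dot{\mathsf c}|)$.

We have $\dot\sigma=-3\ell^{-2/3}\sigma^{4/3}$ and $\ddot\sigma=12\ell^{-4/3}\sigma^{5/3}$. So $|\mathsf c|=O(|\dot\sigma|/g^2)=O((\ell|k|)^{-2/3})$, and the accumulated error is of order at most
$$\int\Big(\frac{\dot\sigma^2}{g^3}+\frac{\ddot\sigma}{g^2}\Big)dj=O\Big(\ell^{-2/3}\int_0^1g^{-5/3}d\sigma\Big)=O((\ell|k|)^{-2/3}).$$
The ramp therefore follows its axis within $O(\Delta)$, where
$$\Delta(k)=\min\{1,(\ell|k|)^{-2/3}\},\qquad\|\Delta\|^2=O(1/\ell).$$
Since $\sigma(\ell)\le1/\ell$, it ends at $Ve_z=u_0+O(\Delta)$.

### 2. The block

The rotation $G=R_z(-\alpha)R_y(k)R_z(\alpha)$ has axis $(\sin\alpha,\cos\alpha,0)$. By Rodrigues' formula it reverses the $z$ component of $u_0$ and preserves the others, so $R_z(\pi)Gu_0=-u_0$. The block
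$$U=V^{-1}R_z(\pi)\,G\,W_0^{\lfloor M\ell\rfloor}\,V$$
has odd length $(2M+4)\ell+O(1)$ and satisfies $Ue_z=-e_z+O(\Delta)$.

Put $k=\kappa/\ell$. The vectors $V(\kappa/\ell)e_z$ converge as $\ell\to\infty$, for the following reason. For any $y_0>0$, the first $y_0\ell$ factors $W$ move $e_z$ by at most $2y_0|\kappa|+o(1)$. The remaining factors form a convergent Euler scheme, with angular velocity $2\kappa\cos\alpha\,e_y+\pi y^{-3}e_z$ on $y\in[y_0,1]$.

These vectors are entire in $\kappa$ and bounded by $e^{3|\mathrm{Im}\,\kappa|}$, so their limit $\xi(\kappa)$ is analytic by Vitali's theorem. It is 2-Lipschitz on the real line, with $\xi(0)=e_z$ and $\xi(\pm\infty)=\pm e_y$. In particular, $\xi^y$ has finitely many real zeros.

The polar angle $\theta_\ell(\kappa)$ of $Ue_z$ converges to the angle $\theta(\kappa)$ between $R_y(\omega\kappa)\xi$ and $R_z(\pi)\xi$, where $\omega=2M\cos\alpha$. These two vectors have opposite $y$ components. They can coincide only at a zero of $\xi^y$, and each nonzero such $\kappa$ permits only countably many $\omega$. Choose $M$ to avoid these values. Then:

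- $\theta(\kappa)>0$ for all $\kappa\ne0$;
- $\theta(\kappa)/|\kappa|\to\omega'$ as $\kappa\to0$, for some $\omega'\ge\omega-4$;
- $\cos^2(\theta_\ell/2)=O(|\kappa|^{-4/3})$, uniformly in $\ell$ and $|\kappa|\le\pi\ell$.

### 3. Joining the blocks

We use Theorems 3 and 4 of [18] in the following form. Let $Q$ be a real odd polynomial of degree $d$, with $|Q|\le1$ on $[-1,1]$ and $|Q|\ge1$ at all other real points. Then $d$ copies of $R_y(\theta)$ can be interleaved with fixed $z$ rotations so that $e_z$ is sent to a vector with $p=Q(\cos(\theta/2))^2$, for every $\theta\in[0,\pi]$.

Take $Q(x)$ to be $x/d$ times the Chebyshev polynomial of the second kind of degree $d-1$:
$$Q(\cos\tfrac\theta2)=\cos\tfrac\theta2\;\frac{\sin(d\theta/2)}{d\sin(\theta/2)} .$$
As in the nesting of amplitude amplification sequences [19], use $U$ and $R_z(\pi)U^{-1}R_z(\pi)$ alternately in place of $R_y(\theta)$. The other two Euler angles of $U$ cancel between neighbouring blocks, and do not affect $p$ at the ends. The result has odd length $T=(2M+4)d\ell+O(1)$.

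By dominated convergence, its noiseless error $\varepsilon^{(0)}$ satisfies
$$\ell\varepsilon^{(0)}\to I_d=\frac1{2\pi}\int_{\mathbb R}Q\big(\cos\tfrac{\theta(\kappa)}2\big)^2d\kappa .$$
The region $|\kappa|>1$ contributes $O(d^{-2})$, with a constant independent of $d$. On $|\kappa|\le1$, rescaling $\kappa$ by $1/d$ and using dominated convergence gives $dI_d\to1/\omega'$ as $d\to\infty$. Finally, $(2M+4)/\omega'\le(2M+4)/(2M\cos\alpha-4)$. We can therefore choose the parameters so that
$$T\varepsilon^{(0)}\le1+\delta\quad\text{for all large }\ell. \tag{D1}$$

### 4. The effect of noise

Each block starts within $O(\Delta)$ of a pole, and inverse ramps and blocks retrace the forward ones. Every $v_s^0$ is thus within $O(\Delta)$ of a field obtained from some $\pm u_\sigma$ by $z$ rotations and at most one factor $R_y(\pm k)$.

Since $h$ traces an ellipse as $k$ varies, the total variation of these fields is bounded by an absolute constant. Their Fourier coefficients are at most $C/|x|$, with $C$ absolute. For all but a fraction $2/M+o(1)$ of the steps we have $\sigma=0$. The field is then smooth except for one jump of size 2, and its coefficients have length $1/(\pi|x|)+O(x^{-2})$.

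A field $f$ of degree at most $T$ has $[f]\le\sqrt T\|f\|$, and $\sqrt T\|\Delta\|=O(1)$. Truncating the comparison fields to degree $T$ gives, for large $M$ and $\ell$,
$$\max_s[v_s^0]^2=O(\ln T),\qquad\sum_{s\text{ odd}}[v_s^0]^2\le\frac T2\Big(\frac2{\pi^2}+\delta\Big)\ln T . \tag{D2}$$

Let $\tilde v_s$ be the target $-e_z$ evolved backwards, without noise, to step $s$. It has degree at most $T$, and $\|\tilde v_s-v_s^0\|^2=4\varepsilon^{(0)}$. Hence $[\tilde v_s]\le[v_s^0]+O(1)$.

Now let $T$ be of order $1/\varepsilon_0$. Telescoping with $1-e^{-r|x|}\le4\eta|x|$ gives
$$[v_s^--v_s^0]\le4\eta T^2\max_j[v_j^0]=o(1).$$
A second telescoping, followed by Cauchy–Schwarz, gives
$$2(\varepsilon-\varepsilon^{(0)})=\sum_s\big\langle\tilde v_s\cdot(1-K_{r_s})v_s^-\big\rangle\le4\eta\sum_{s\text{ odd}}[\tilde v_s]\,[v_s^-].$$
Together with (D1), (D2) and $\ln T=(\tfrac12+o(1))\Lambda$, this proves (9).
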